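\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\vol}{\operatorname{vol}}

\title{Near-Optimal Communication Skipping for Decentralized Optimization over Predictable Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized optimization over a time-varying network with $n$ nodes and inverse spectral gap $\chi$, problems with condition number $\kappa$ require $\Theta(\chi\sqrt\kappa\log\frac1\epsilon)$ time slots. The known optimal methods communicate in every slot. In this work, we show that most slots can be skipped. Suppose that the local functions are smooth and convex, their average is strongly convex, and the nodes know the mixing matrices of the next $O(\chi\log n)$ slots. Then $\Ot((\sqrt{\chi\kappa}+\chi)\log\frac1\epsilon)$ communication steps suffice, with at most two vectors per message, while the numbers of slots and gradient steps remain optimal up to logarithms. For $\kappa\ge\chi$, this is the complexity of a fixed network, again up to logarithms. For small $\epsilon$, we prove a lower bound that matches up to logarithmic factors. It covers first-order (linear span) methods that know the entire graph sequence and may wait for a time exponential in $\chi$. If only the current and past matrices are known and long messages are allowed, $\Ot((\chi^{3/4}\sqrt\kappa+\chi)\log\frac1\epsilon)$ communication steps suffice in expectation.
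\end{abstract}

\section{Introduction}\label{sec.intro}

We study the minimization of an average of $n$ functions, each held by one node of a network whose edges change over time. Methods for this problem alternate between computation steps, in which nodes evaluate local gradients, and communication steps, in which they exchange vectors with their current neighbors.

Berahas, Bollapragada and Gupta \cite{BBG} balance the two kinds of steps on a fixed network by letting a common coin decide, at each iteration, whether the nodes communicate. Their framework, \texttt{RGTA}, is motivated in part by wireless networks with limited power. Accordingly, it is charged only for the communication steps that it performs, and their number is distinct from the elapsed time.

On a fixed network this distinction has no effect on the best possible communication complexity, because all opportunities to communicate are alike. On a time-varying network it may have an effect, because a method that skips a slot meets a different graph in the next one. The existing complexity theory \cite{KGRG} does not address this, since it advances the graph only when the nodes communicate. We therefore ask: \emph{if the network keeps changing while the nodes are silent, in how many slots must they communicate?}

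We answer this question, up to logarithmic factors, when the topology can be forecast over a short horizon, as is the case for scheduled links or nodes on known trajectories. The usual factor $\chi\sqrt\kappa$ is replaced by $\sqrt{\chi\kappa}+\chi$. Thus, time variation costs an additive term instead of a factor $\sqrt\chi$.

\subsection{Literature Review}

On fixed networks, the optimal communication complexity is $\Theta(\sqrt{\chi\kappa}\log\frac1\epsilon)$ \cite{Scaman,KSR}. Random skipping attains it for $\kappa\ge\chi$ \cite{ProxSkip,Guo}. On time-varying networks, Kovalev et al.\ \cite{KGRG} prove that $\Omega(\chi\sqrt\kappa\log\frac1\epsilon)$ slots and $\Omega(\sqrt\kappa\log\frac1\epsilon)$ computation steps are necessary. ADOM+ \cite{KGRG} and accelerated gradient tracking \cite{LiLin}, both with multiple consensus steps, attain these bounds. The hard sequence in \cite{KGRG} is deterministic, so a forecast does not reduce the number of \emph{slots}. The lower bound persists if only two edges change per slot \cite{Metelev}, and it gains a logarithmic factor when stated in terms of the global condition number \cite{YK}.

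The improvements known to us restrict how the network changes. They require a rapidly mixing Markov sequence close to its mean \cite{Metelev}, or slow variation \cite{Dvinskikh}. We allow arbitrary changes and assume information about them instead.

Several of our tools have precedents. The gradient estimator has the nested form of \cite{SNVRG}, and the coupling to averaged anchors extends that of Katyusha \cite{Katyusha} to many time scales. Lemma~\ref{lem.route} is a temporal counterpart of the spectral bound on the diameter \cite{AM}. Methods in which a token carries the iterate are studied in \cite{Hendrikx}, and bounding displacement by entropy is a familiar device for random walks \cite{EK}. The hard functions are Nesterov's chain \cite{Nesterov}, split between nodes as in \cite{Scaman} and combined in a direct sum as in \cite{LanZhou}.

\subsection{Contributions}

Unless stated otherwise, the local functions are smooth and convex and their average is strongly convex. Table~\ref{tab} summarizes the bounds.
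\begin{enumerate}
\item With a forecast of $O(\chi\log n)$ slots, we obtain $\Ot((\sqrt{\chi\kappa}+\chi)\log\frac1\epsilon)$ communication steps, together with near-optimal numbers of slots and computation steps (Theorem~\ref{th.main}). The proof has two parts. Any $b$ nodes can be reached in $\Ot(\sqrt{b\chi})$ communication steps, and full acceleration only requires consulting $4^j$ random nodes once every $2^j$ iterations.
\item For small $\epsilon$, we show that both terms are necessary for linear span methods, up to logarithmic factors, even if the whole sequence is known (Theorem~\ref{th.lower}). The bound depends only doubly logarithmically on the time allowed.
\item We also improve on $\chi\sqrt\kappa$ under weaker hypotheses. The bound $\Ot((\chi^{3/4}\sqrt\kappa+\chi)\log\frac1\epsilon)$ holds without a forecast if the current and past matrices are known and long messages are allowed (Theorem~\ref{th.causal}). With a forecast, it holds for nonconvex local functions, which is the setting of \cite{BBG} (Corollary~\ref{cor.nonconvex}).
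\end{enumerate}

\begin{table}[ht]
\centering
\caption{Communication steps, omitting $\log\frac1\epsilon$ and other logarithmic factors.}\label{tab}
\begin{tabular}{llll}\toprule
Network & Rule for using a slot & Complexity & Reference\\\midrule
Fixed & any & $\Theta(\sqrt{\chi\kappa})$ & \cite{Scaman,KSR}\\
Time-varying & use every slot & $\Theta(\chi\sqrt\kappa)$ & \cite{KGRG,LiLin}\\
Time-varying & sees only past graphs & $\Omega(\chi\sqrt\kappa)$ & Corollary~\ref{cor.blind}\\
Time-varying & also sees the current graph & $O(\chi^{3/4}\sqrt\kappa+\chi)$ & Theorem~\ref{th.causal}\\
Time-varying & also has a forecast & $\Theta(\sqrt{\chi\kappa}+\chi)$ & Theorems~\ref{th.main}, \ref{th.lower}\\\bottomrule
\end{tabular}
\end{table}

\subsection{Paper Organization}

Section~\ref{sec.methods} describes the model and the algorithm. Section~\ref{sec.theory} proves convergence and bounds the number of steps of each kind. Section~\ref{sec.lower} contains the lower bounds, and Section~\ref{sec.conc} concludes.

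\section{Problem Formulation and Algorithm}\label{sec.methods}

We first specify the problem, the network and the costs, and then present the algorithm.

\subsection{Decentralized Optimization Problem}

The problem is
\begin{equation}\label{eq.prob}
\min_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $n\ge2$ and only node $i$ has access to $f_i$. In slot $t=1,2,\dots$ the network is an undirected graph with mixing matrix $\W_t$. This matrix is symmetric and doubly stochastic, has a positive diagonal, and has positive off-diagonal entries exactly on the edges. For some $\chi\ge1$,
\begin{equation}\label{eq.gap}
\Big\|\W_t-\frac{1_n1_n^T}{n}\Big\|_2\le1-\frac1\chi\qquad\text{for all }t.
\end{equation}
The sequence is otherwise arbitrary, but it does not react to the method. A \emph{journey} is a walk whose hops occur in strictly increasing slots, each along an edge present in that slot.

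We use the linear span model of \cite{Scaman,KGRG}, with skipping allowed. Each node has a memory, which is a subspace of $\R^d$ that starts as $\{0\}$. In a \emph{computation step}, each node may add the gradient of its function at one point of its memory. Any number of these steps may occur between slots. Each slot is either skipped or used as a \emph{communication step}, in which nodes may send vectors from their memories to their neighbors. A slot counts as used if any node transmits. At the end, each node outputs a vector $\hat x_i$ from its memory. The output is \emph{$\epsilon$-accurate} if
\[
\max_i\|\hat x_i-x^*\|^2\le\epsilon\|x^*\|^2,
\]
where $x^*$ solves \eqref{eq.prob}, $\epsilon\in(0,\frac12]$ and $\|\cdot\|$ is the Euclidean norm.

The nodes share a random seed, as they share a coin in \cite{BBG}. A method has a \emph{forecast of $H$ slots} if, at the start of slot $t$, all nodes know $\W_1,\dots,\W_{t+H}$. It is \emph{causal} if $H=0$. The notation $\Ot$ hides factors polylogarithmic in $n$, $\chi$ and $\kappa$.

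\subsection{A Multiscale Gradient Tracking Method}

In Algorithm~\ref{alg}, a single node, the \emph{leader}, holds the iterates. It tracks the global gradient by a telescoping sum of gradient differences, each refreshed at its own period. The periods $1=\tau_0,\tau_1,\dots,\tau_J$ and the iteration count $K$ are positive integers, each dividing the next. We write
\[
\lambda_j=\frac1{\tau_j},\qquad \Lambda=\sum_{j=0}^J\lambda_j\ge1,
\]
and $\mu$ denotes the strong convexity parameter of $f$.

\begin{algorithm}[ht]
\caption{\texttt{MGT}: one stage of Multiscale Gradient Tracking}\label{alg}
\textbf{Inputs:} point $x_0$, parameter $\alpha>0$, periods $\tau_j$, batch sizes $b_0,\dots,b_{J-1}$, iteration count $K$.
\begin{algorithmic}[1]
\State $u^j\gets x_0$ and $v^j\gets x_0$ for $j=0,\dots,J$
\For{$k=1,\dots,K$}
\State $\bar u\gets\Lambda^{-1}\sum_j\lambda_ju^j$, \quad $\bar v\gets\Lambda^{-1}\sum_j\lambda_jv^j$, \quad $q\gets(\Lambda\bar u+\alpha\bar v)/(\Lambda+\alpha)$
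\State $\xi^0\gets q$, and $\xi^j\gets u^j$ for $j\ge1$
\For{each $j<J$ such that $\tau_j$ divides $k-1$}
\State Draw $b_j$ nodes independently and uniformly
\State $\delta^j\gets$ average of $\nabla f_i(\xi^j)-\nabla f_i(\xi^{j+1})$ over the drawn nodes $i$
\EndFor
\State If $\tau_J$ divides $k-1$, set $\delta^J\gets\nabla f(\xi^J)$
\State $y_k\gets\sum_j\delta^j$, \quad $z_k\gets\bar v-\frac{\alpha}{\mu\Lambda}y_k$, \quad $x_k\gets(\Lambda\bar u+\alpha z_k)/(\Lambda+\alpha)$
\State For each $j$ such that $\tau_j$ divides $k$, set $(u^j,v^j)\gets\frac1{\tau_j}\sum_{l=k-\tau_j+1}^k(x_l,z_l)$
\EndFor
\State \Return $\hat x=\frac1K\sum_{k=1}^Kx_k$
\end{algorithmic}
\end{algorithm}

\begin{remark} Three features of Algorithm~\ref{alg} are used below.
\begin{itemize}
\item \textbf{Stages:} The full method starts at $0$ and restarts each stage from the output of the previous one. The leader broadcasts the last output.
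\item \textbf{Communication:} Within a stage, the network is needed only to form the vectors $\delta^j$. Messages are routed along journeys, so this is not a gossip method.
\item \textbf{Anchors:} The points $u^j$ control the variance of $\delta^j$. The points $v^j$ control the bias caused by reusing the same sample for $\tau_j$ iterations.
\end{itemize}
\end{remark}

\section{Convergence Analysis}\label{sec.theory}

We first show that one stage halves the expected optimality gap, and then bound the cost of a stage. The first assumption below is the one made in \cite{BBG}.

\begin{assumption}\label{as.smooth}
The function $f$ is $\mu$-strongly convex, and each $f_i$ has an $L$-Lipschitz gradient. We set $\kappa=L/\mu$.
\end{assumption}
\begin{assumption}\label{as.convex}
Each $f_i$ is convex.
\end{assumption}

Let $F(x)=f(x)-f(x^*)$ and $D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle$. Under Assumption~\ref{as.smooth},
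\begin{equation}\label{eq.var}
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x')\|^2\le2\bar L\,D(x,x')
\end{equation}
holds with $\bar L=L\kappa$, because $D(x,x')\ge\frac\mu2\|x-x'\|^2$. If Assumption~\ref{as.convex} also holds, we take $\bar L=L$ \cite[Theorem 2.1.5]{Nesterov}. Progress is measured by
\[
\Psi(x,z)=F(x)+\tfrac\mu2\|z-x^*\|^2 .
\]

\begin{lemma}\label{lem.step}
Suppose Assumption~\ref{as.smooth} holds and
\begin{equation}\label{eq.params}
\alpha^2\kappa\le\tfrac12,\qquad b_j\ge8\alpha^2(\bar L/\mu)\,\tau_j\tau_{j+1}\quad(0\le j<J).
\end{equation}
Let $u_k^j,v_k^j$ be the anchors at the start of iteration $k$. Then
\[
\alpha\,\E F(x_k)+\Lambda\,\E\Psi(x_k,z_k)\le\sum_{j=0}^J\lambda_j\,\E\Psi(u_k^j,v_k^j).
\]
\end{lemma}

\begin{proof}
We drop the index $k$ and put $S=\sum_j\lambda_j\|z-v^j\|^2$, so that $S\ge\Lambda\|z-\bar v\|^2$. We have $x-q=\alpha(z-\bar v)/(\Lambda+\alpha)$. Since $L\alpha^2\le\mu/2$ and $\Lambda\ge1$, smoothness gives
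\[
(\Lambda+\alpha)f(x)\le(\Lambda+\alpha)f(q)+\alpha\langle\nabla f(q),z-\bar v\rangle+\tfrac\mu4S .
\]
The definitions of $D$ and $q$, together with $D(x^*,q)\ge0$, give
\[
\sum_j\lambda_jf(u^j)+\alpha f(x^*)\ge(\Lambda+\alpha)f(q)+\alpha\langle\nabla f(q),x^*-\bar v\rangle+\sum_j\lambda_jD(u^j,q).
\]
Subtracting,
\begin{equation}\label{eq.a}
(\Lambda+\alpha)F(x)\le\sum_j\lambda_j\big[F(u^j)-D(u^j,q)\big]+\alpha\langle\nabla f(q),z-x^*\rangle+\tfrac\mu4S .
\end{equation}
The update of $z$ reads $\alpha y=\mu\sum_j\lambda_j(v^j-z)$. Therefore
\begin{equation}\label{eq.b}
\alpha\langle y,z-x^*\rangle=\frac\mu2\sum_j\lambda_j\big(\|v^j-x^*\|^2-\|z-x^*\|^2\big)-\frac\mu2S .
\end{equation}

Next, we consider the sampling errors $e^j=\delta^j-\nabla f(\xi^j)+\nabla f(\xi^{j+1})$ for $j<J$. They satisfy $\nabla f(q)=y-\sum_{j<J}e^j$. The points $\xi^j,\xi^{j+1},v^j$ were determined before the sample in $\delta^j$ was drawn. They have not changed since then, because $\tau_j$ divides $\tau_{j+1}$. Hence $\E\langle e^j,v^j-x^*\rangle=0$, and Young's inequality yields
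\begin{equation}\label{eq.c}
-\alpha\E\langle e^j,z-x^*\rangle=-\alpha\E\langle e^j,z-v^j\rangle\le\frac{\mu\lambda_j}4\E\|z-v^j\|^2+\frac{\alpha^2\tau_j}\mu\E\|e^j\|^2 .
\end{equation}
The draws within a batch are independent, so
\[
\E\|e^j\|^2\le\frac1{b_j}\,\E\,\frac1n\sum_i\|\nabla f_i(\xi^j)-\nabla f_i(\xi^{j+1})\|^2\le\frac{4\bar L}{b_j}\,\E\big[D(\xi^j,q)+D(\xi^{j+1},q)\big].
\]
The second inequality inserts $\nabla f_i(q)$ and applies \eqref{eq.var}. It holds pointwise, so it does not matter that $q$ may depend on the sample. By \eqref{eq.params}, $D(\xi^0,q)=0$ and $\lambda_{j+1}\le\lambda_j$,
\begin{equation}\label{eq.d}
\sum_{j<J}\frac{\alpha^2\tau_j}\mu\E\|e^j\|^2\le\sum_{j<J}\frac{\lambda_{j+1}}2\E\big[D(\xi^j,q)+D(\xi^{j+1},q)\big]\le\sum_j\lambda_j\E D(u^j,q).
\end{equation}
When \eqref{eq.a}--\eqref{eq.d} are combined, the terms in $S$ and $D$ cancel, and the claim follows.
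\end{proof}

\begin{theorem}\label{th.stage}
Under the conditions of Lemma~\ref{lem.step}, if $K\ge4(J+1)/\alpha$, then $\E F(\hat x)\le\frac12F(x_0)$.
\end{theorem}

\begin{proof}
Fix $j$ and divide the iterations into blocks of length $\tau_j$. The pair $(u^j,v^j)$ equals $(x_0,x_0)$ in the first block, and afterwards it is the average of the preceding block. As $\Psi$ is convex and nonnegative,
\[
\sum_{k=1}^K\Psi(u_k^j,v_k^j)\le\tau_j\Psi(x_0,x_0)+\sum_{k=1}^K\Psi(x_k,z_k).
\]
Summing Lemma~\ref{lem.step} over $k$ gives $\alpha\sum_k\E F(x_k)\le(J+1)\Psi(x_0,x_0)\le2(J+1)F(x_0)$. Convexity of $F$ completes the proof.
\end{proof}

Since $F(0)\le\frac L2\|x^*\|^2$, after $\lceil\log_2(\kappa/\epsilon^2)\rceil$ stages we have $\E\|\hat x-x^*\|^2\le\epsilon^2\|x^*\|^2$. By Markov's inequality, the output is then $\epsilon$-accurate with probability at least $1-\epsilon$.

\subsection{Sampling over a Time-Varying Network}

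The next lemma shows that a small set of slots can be shared by the journeys between all pairs of nodes, in such a way that each journey needs few additional slots. The shared slots are chosen by a coin of bias $p$, as in \cite{BBG}. Let $T_0=\lceil33\chi\ln(8n^2)\rceil$.

\begin{lemma}\label{lem.route}
Suppose \eqref{eq.gap} holds and $p\in[1/\chi,1]$. Every window of $2T_0$ consecutive slots contains a set $P$ of at most $4pT_0$ slots with the following property. From every node to every other node there is a journey in the window that makes at most $2\ln(8\sqrt n)/p$ hops in slots outside $P$.
\end{lemma}

\begin{proof}
Number the slots $1,\dots,2T_0$ and put each in $P$ independently with probability $p$. Fix a source and let $\varphi_0$ be its indicator vector. For $t\le T_0$, let $\psi_t(i)$ be the maximum of $\varphi_{t-1}$ over node $i$ and its neighbors in slot $t$, and set
\[
\varphi_t=\begin{cases}\psi_t&\text{if }t\in P,\\ \max\{\varphi_{t-1},(1-p)\psi_t\}&\text{otherwise.}\end{cases}
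\]
The vectors $\varphi_t$ are nondecreasing in $t$. If $\varphi_t(i)>0$, then $\varphi_t(i)=(1-p)^h$, where some journey reaches $i$ by time $t$ with $h$ hops outside $P$. Let $\Phi_t=\|\varphi_t\|^2\in[1,n]$. Call the process \emph{live} at time $t$ if at least $n/2$ nodes have $\varphi_t(i)\le1/(8\sqrt n)$.

Suppose that it is live at time $t-1$, and write $\varphi=\varphi_{t-1}$, $\Phi=\Phi_{t-1}$, $\psi=\psi_t$ and $g=\psi-\varphi$. By the Cauchy--Schwarz inequality,
\[
\frac1n\Big(\sum_i\varphi(i)\Big)^2\le\Big(\sqrt{\Phi/2}+\tfrac18\Big)^2\le\tfrac34\Phi .
\]
With $w_{ij}$ the entries of $\W_t$, condition \eqref{eq.gap} now gives
\[
\sum_ig(i)^2\ge\sum_{i,j}w_{ij}\big(\varphi(j)-\varphi(i)\big)_+^2=\varphi^T(I-\W_t)\varphi\ge\frac\Phi{4\chi}.
\]
Call node $i$ \emph{steep} if $g(i)\ge2p\psi(i)$. There are two cases.
\begin{itemize}
\item The steep nodes contribute at least $\Phi/(8\chi)$ to $\sum_ig(i)^2$. At a steep node, $\varphi_t-\varphi\ge g-p\psi\ge g/2$ for both outcomes of the coin. Hence $\Phi_t\ge(1+\frac1{32\chi})\Phi$.
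\item The other nodes contribute at least $\Phi/(8\chi)$. If $t\in P$, each of them has $\varphi_t^2-\varphi^2\ge g\psi\ge g^2/(2p)$. Hence $\Phi_t\ge(1+\frac1{16p\chi})\Phi$ with probability at least $p$.
\end{itemize}
The conditional expectation of $\Phi/\Phi_t$ is at most $1-\frac1{1+32\chi}$ in the first case and $1-\frac p{1+16p\chi}$ in the second. Since $p\chi\ge1$, both are at most $1-\frac1{33\chi}$. A process that is live at time $t$ was live at time $t-1$, so induction gives $\E[\mathbf 1_{\{\text{live at }t\}}/\Phi_t]\le e^{-t/(33\chi)}$. The process is therefore live at time $T_0$ with probability at most $ne^{-T_0/(33\chi)}\le1/(8n)$.

Apply this to every source on the first $T_0$ slots, and to every target on the last $T_0$ slots taken in reverse order. With probability at least $3/4$, none of these $2n$ processes is live at the end. With probability at least $1/2$, we have $|P|\le4pT_0$. Fix an outcome with both properties. Each source then reaches more than $n/2$ nodes in the first half of the window, with at most $\ln(8\sqrt n)/p$ hops outside $P$. Each target is reached from more than $n/2$ nodes in the second half, with the same bound. These two sets of nodes intersect.
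\end{proof}

\begin{corollary}\label{cor.batch}
With a forecast of $2T_0$ slots, the leader can obtain the average of $\nabla f_i(\xi)-\nabla f_i(\xi')$, or of $\nabla f_i(\xi)$, over any $b$ nodes within $4T_0$ slots, using
\[
O\big(\min\{\sqrt{b\chi},\chi\}\log n\big)
\]
communication steps and at most two vectors per message.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem.route} with $p=\min\{1,\sqrt{b/\chi}\}$ to two consecutive windows. All nodes compute the same journeys from the forecast. In the first window, $\xi$ and $\xi'$ travel from the leader to the $b$ nodes. In the second, the results travel back. Partial sums that are at the same node at the same time are added, and continue along the remainder of one of their journeys. If $b\le\chi$, each window uses at most $4pT_0+2b\ln(8\sqrt n)/p=O(\sqrt{b\chi}\log n)$ slots. In every case it uses at most $2T_0$.
\end{proof}

Without a forecast, we cannot plan return journeys. We can, however, move the leader's state cheaply to a random node.

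\begin{lemma}\label{lem.token}
Suppose \eqref{eq.gap} holds and let $T_1=\lceil2\chi\ln(2n)\rceil$. In any $T_1$ consecutive slots there is a journey from every node to every other node. Moreover, starting from any node and slot, a causal method can move a token to a uniformly distributed node with $O(\sqrt\chi\log n)$ expected communication steps and $2T_1$ expected slots.
\end{lemma}

\begin{proof}
Let $\rho$ be the law of the position of the token, initially a point mass. In the current slot, let $w_{ij}$ be the entries of $(I+\W_t)/2$. Move the token from $i$ to $j\ne i$ with probability $w_{ij}(1-\rho(j)/\rho(i))_+$, and skip the slot if it stays. The net flow from $i$ to $j$ is $w_{ij}(\rho(i)-\rho(j))$, so the new law is $\rho^+=\frac12(I+\W_t)\rho$. After $T_1$ slots, \eqref{eq.gap} gives $\|\rho-1_n/n\|\le1/(2n)$. Thus $\rho(i)\ge1/(2n)$ for all $i$, which proves the first claim.

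Let $\mathcal H$ denote entropy. The relative entropy of the law $w_{ij}\rho(j)$ on pairs $(i,j)$, with respect to the law $w_{ij}\rho^+(i)$, equals $\mathcal H(\rho^+)-\mathcal H(\rho)$. By Pinsker's inequality,
\[
\zeta:=\sum_{i,j}w_{ij}|\rho(j)-\rho^+(i)|\le\sqrt{2(\mathcal H(\rho^+)-\mathcal H(\rho))}.
\]
Since $w_{ii}\ge\frac12$, we also have $\|\rho^+-\rho\|_1\le2\zeta$. The probability of a move is therefore
\[
\frac12\sum_{i,j}w_{ij}|\rho(i)-\rho(j)|\le\frac32\zeta .
\]
The entropy increments sum to at most $\ln n$, so the expected number of moves in $T_1$ slots is at most $\frac32\sqrt{2T_1\ln n}$.

Finally, accept the end node $i$ with probability $1/(2n\rho(i))$, and otherwise start again from $i$. Each attempt returns each node with probability exactly $1/(2n)$, and two attempts are needed on average.
\end{proof}

\subsection{Computation and Communication Complexity}

We now combine the convergence and sampling results.

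\begin{theorem}\label{th.main}
Suppose Assumptions~\ref{as.smooth} and~\ref{as.convex} and condition \eqref{eq.gap} hold, and a forecast of $2T_0=O(\chi\log n)$ slots is available. Let $\Gamma=\log(2\min\{\chi,\kappa\})$. With suitable parameters, \texttt{MGT} is $\epsilon$-accurate with probability at least $1-\epsilon$, sends at most two vectors per message, and requires
\begin{align*}
&O\Big(\big(\Gamma^2\sqrt{\chi\kappa}+\Gamma\chi\big)\log n\,\log\frac\kappa\epsilon\Big)&&\text{communication steps,}\\
&O\Big(\Gamma\chi\sqrt\kappa\,\log n\,\log\frac\kappa\epsilon\Big)&&\text{slots, and}\\
&O\Big(\Gamma\sqrt\kappa\,\log\frac\kappa\epsilon\Big)&&\text{computation steps.}
\end{align*}
\end{theorem}

\begin{proof}
Choose
\[
J=\big\lceil\tfrac12\log_2\min\{\chi,\kappa\}\big\rceil,\qquad\tau_j=2^j,\qquad b_j=4^j,\qquad\alpha=\frac1{4\sqrt\kappa},
\]
and let $K$ be the least multiple of $2^J$ with $K\ge16(J+1)\sqrt\kappa$. Theorem~\ref{th.stage} applies with $\bar L=L$. Since $2^J\le2\sqrt\kappa$, we have $K=O(\Gamma\sqrt\kappa)$.

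In one stage, $\delta^j$ is refreshed $K/2^j$ times. By Corollary~\ref{cor.batch}, each level $j<J$ costs
\[
\frac K{2^j}\cdot O\big(\sqrt{4^j\chi}\,\log n\big)=O\big(K\sqrt\chi\log n\big)
\]
communication steps. Level $J$ costs $O(K2^{-J}\chi\log n)=O(\Gamma(\sqrt{\chi\kappa}+\chi)\log n)$. There are at most $2K$ refreshes in total, each taking $4T_0$ slots and at most two computation steps. Multiplying by the $O(\log(\kappa/\epsilon))$ stages, and adding $2T_0$ slots for the final broadcast, gives the result.
\end{proof}

The last two bounds match the lower bounds of \cite{KGRG} up to logarithmic factors. Thus the saving in communication costs at most such factors in time and computation. The next result needs no knowledge of the future.

\begin{theorem}\label{th.causal}
Suppose Assumptions~\ref{as.smooth} and~\ref{as.convex} and condition \eqref{eq.gap} hold, and messages may contain $O(n)$ vectors. A causal implementation of \texttt{MGT} is $\epsilon$-accurate with probability at least $1-\epsilon$. In expectation, it requires
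\[
O\Big(\big(\chi^{3/4}\sqrt\kappa+\chi\big)\log n\,\log\frac\kappa\epsilon\Big)
\]
communication steps and $O(\chi^{5/4}\sqrt\kappa\,\log n\,\log\frac\kappa\epsilon)$ slots.
\end{theorem}

\begin{proof}
Take $J=1$, $b_0=1$, $\tau_1=\lceil\min\{\sqrt\chi,\kappa\}\rceil$ and $\alpha=(8\kappa\tau_1)^{-1/2}$. Let $K$ be the least multiple of $\tau_1$ with $K\ge8/\alpha$. Theorem~\ref{th.stage} applies, and $K=O(\sqrt{\kappa\tau_1})$.

The leader's state is the token of Lemma~\ref{lem.token}. To refresh $\delta^0$, move the token to a uniform node, which becomes the leader and evaluates its own gradients. To refresh $\delta^1$, flood $\xi^1$ for $T_1$ slots, and then flood the $n$ local gradients for $T_1$ slots. The final broadcast is also done by flooding. In expectation, a stage takes $O(K\chi\log n)$ slots, and its number of communication steps is
\[
O\big((K\sqrt\chi+K\chi/\tau_1)\log n\big)=O\Big(\big(\sqrt{\kappa\tau_1\chi}+\chi\sqrt{\kappa/\tau_1}\big)\log n\Big).
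\]
Substituting $\tau_1$ proves both bounds.
\end{proof}

Finally, we remove the convexity of the local functions.

\begin{corollary}\label{cor.nonconvex}
Suppose Assumption~\ref{as.smooth} and condition \eqref{eq.gap} hold, and a forecast of $2T_0$ slots is available. Then $\Ot((\chi^{3/4}\sqrt\kappa+\chi)\log\frac1\epsilon)$ communication steps suffice for $\epsilon$-accuracy with probability at least $1-\epsilon$.
\end{corollary}

\begin{proof}
Use the parameters of Theorem~\ref{th.main}, but with $b_j=\lceil\kappa\rceil4^j$. Then \eqref{eq.params} holds with $\bar L=L\kappa$, and a stage costs $\Ot(\kappa\sqrt\chi+\chi)$ communication steps. This proves the claim if $\kappa\le2\sqrt\chi$.

Otherwise, let $\omega=L/\sqrt\chi\ge2\mu$. We use the following result \cite[Theorem 1.1]{Frostig}. Suppose that a randomized routine, started at any $x'$, reduces the expected optimality gap of $f+\frac\omega2\|\cdot-x'\|^2$ by the factor $4((2\omega+\mu)/\mu)^{3/2}$. Then $O(\sqrt{\omega/\mu}\,\log C)$ calls to it reduce the expected gap of $f$ by any factor $C\ge2$. The regularized problems satisfy Assumption~\ref{as.smooth} with condition number at most $1+\sqrt\chi$, and the leader can evaluate the added term itself. A call therefore takes $O(\log\kappa)$ stages of cost $\Ot(\chi)$. Since $\sqrt{\omega/\mu}=\sqrt\kappa/\chi^{1/4}$, taking $C=\kappa/\epsilon^2$ completes the proof.
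\end{proof}

\section{Lower Bounds}\label{sec.lower}

In this section, we show that both terms in Theorem~\ref{th.main} are needed. The first is the fixed-network bound of \cite{Scaman}. The second shows that even well-conditioned problems require nearly $\chi$ communication steps. In particular, Theorem~\ref{th.main} cannot be obtained by selecting slots so as to speed up a consensus subroutine.

\begin{theorem}\label{th.lower}
There are constants $c,\chi_0>0$ with the following property. Let $\chi\ge\chi_0$, $\kappa=L/\mu\ge2$, let $T\ge2$ be an integer, and let $\epsilon\le(8\chi\log_2T)^{-3}$. There are $L$-smooth, $\mu$-strongly convex quadratics $f_i$ and a deterministic sequence satisfying \eqref{eq.gap}, with $\log n=O(\log^2\chi+\log\log_2T)$, such that every run that is $\epsilon$-accurate within $T$ slots uses at least
\[
c\left(\sqrt{\chi\kappa}+\frac{\chi}{\log\chi\,\log(\chi\log_2T)}\right)\log\frac1\epsilon
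\]
communication steps. This holds for any forecast, message size and number of computation steps.
\end{theorem}

The proof uses two lemmas. We call disjoint node sets $A,A_1,\dots,A_N$ \emph{balanced} if $|A|=N\theta n$ and $|A_s|=\theta n$ for all $s$, where $\theta\ge1/(3N)$. A journey makes \emph{$m$ crossings of type $s$} if it starts in $A$ and then makes $m$ alternating visits to $A_s,A,A_s,\dots$.

\begin{lemma}\label{lem.chain}
Let $A,A_1,\dots,A_N$ be balanced, $\kappa\ge2$, $\epsilon\le(8N)^{-3}$, and
\[
\eta=\min\big\{\sqrt{6N/(\kappa-1)},\ \ln(8N)\big\}.
\]
There are an integer $m\ge\ln(1/\epsilon)/(6\eta)$ and $L$-smooth, $\mu$-strongly convex quadratics $f_i$ with the following property. In every $\epsilon$-accurate run and for every $s$, the used slots contain a journey that makes $m$ crossings of type $s$.
\end{lemma}

\begin{proof}
Let $m=\lfloor\ln(1/(4N\epsilon))/(2\eta)\rfloor$. Since $\ln(1/(4N\epsilon))\ge\frac23\ln(1/\epsilon)\ge2\eta$, the stated bound on $m$ holds. Define $\gamma\in(0,1)$ by
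\[
\gamma+\gamma^{-1}-2=\frac2{\theta(\kappa-1)}\le\frac{6N}{\kappa-1}.
\]
The left side is at least $\ln^2\gamma$ and at least $\gamma^{-1}-2$. Hence $\gamma\ge e^{-\eta}$.

For $x\in\R^{2m}$, with the convention $x_0=1$, put $h_r(x)=(x_r-x_{r+1})^2$ for $0\le r<2m$, and $h_{2m}(x)=(1-\gamma)x_{2m}^2$. Let $h^{\rm e}$ and $h^{\rm o}$ be the sums over even and odd $r$. Their Hessians lie between $0$ and $4I$. On vectors $x=(x^1,\dots,x^N)$ with $N$ such blocks, define
\[
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\begin{cases}\frac1N\sum_sh^{\rm e}(x^s)&\text{if }i\in A,\\ h^{\rm o}(x^s)&\text{if }i\in A_s,\\0&\text{otherwise.}\end{cases}
\]
Then $f(x)=\frac\mu2\|x\|^2+\frac{\theta(L-\mu)}4\sum_{s,r}h_r(x^s)$. By the choice of $\gamma$, its gradient vanishes when every block equals $(\gamma,\gamma^2,\dots,\gamma^{2m})$.

Fix $s$. Let the \emph{level} of a node be the largest coordinate of block $s$ that is nonzero for some vector in its memory, or $0$ if there is none. A computation step can raise the level only from $r$ to $r+1$, and only in $A$ for even $r$ or in $A_s$ for odd $r$. A communication step raises it at most to the level of a neighbor. By induction, a node of level $r+1$ is the end of a journey through used slots that makes $r$ crossings of type $s$. If no journey makes $m$ crossings, all levels are at most $m$, and
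\[
\|\hat x_i-x^*\|^2\ge\sum_{r=m+1}^{2m}\gamma^{2r}\ge\frac{\gamma^{2m}}{2N}\|x^*\|^2\ge2\epsilon\|x^*\|^2 .\qedhere
\]
\end{proof}

The second lemma provides a random network in which every sample satisfies \eqref{eq.gap}, but crossings are slow. Each sample contains short paths between the relevant sets. These paths are replaced before a message can traverse them.

\begin{lemma}\label{lem.net}
For sufficiently large $\chi$ there is an integer $\Delta$, with $\Delta=\Omega(\chi/\log\chi)$ and $\Delta\le\chi/4$, for which the following holds. For every $N\ge1$ there are $n\le Ne^{O(\log^2\chi)}$, balanced sets $A,A_1,\dots,A_N$, and a distribution on mixing matrices satisfying \eqref{eq.gap}. For every $m\ge1$, with probability at least $1-2^{-mN}$, a sequence of $m\Delta$ independent samples has a type $s$ for which no journey makes $m$ crossings.
\end{lemma}

\begin{proof}
\emph{Construction.} Fix an integer $\nu\ge5$. For $1\le j\le\nu$, set
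\[
\ell_j=4\nu(\nu-j+1),\qquad h_j=\lceil3\cdot2^j/\ell_j\rceil .
\]
We define weighted multigraphs $U_0,\dots,U_\nu$. Each has two terminals $a,a'$ and a random subgraph, called a \emph{snapshot}. The mass $\pi(v)$ of a vertex is the total weight of its edges in the whole multigraph, and $\vol$ is the total mass.

The graph $U_0$ is one edge of weight one, which is always present. The graph $U_j$ has a center $o$. Each terminal is joined to $o$ by $h_j$ internally disjoint paths, called \emph{lanes}, each with $\ell_j$ edges of weight one. Every interior lane vertex $v$ is also joined to $o$ by its own copy of $U_{j-1}$, with terminals $v$ and $o$, whose weights are rescaled so that the copy has volume $2$. A snapshot consists of one uniformly random lane on each side and a snapshot of every copy, all chosen independently. Note that $\vol(U_j)=8h_j\ell_j-4h_j$ and
\begin{equation}\label{eq.size}
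2h_j\ell_j\le6\cdot2^\nu+8\nu^2\le4^\nu .
\end{equation}

\emph{Energy inequalities.} For a snapshot and a function $\varphi$ on the vertices, let $\mathcal E$ be the weighted sum of $(\varphi(u)-\varphi(v))^2$ over the edges present. We claim that, for either labeling of the terminals,
\begin{equation}\label{eq.poinc}
\vol(U_j)\,(\varphi(a)-\varphi(a'))^2\le R_j\mathcal E,\qquad\sum_v\pi(v)(\varphi(v)-\varphi(a))^2\le Q_j\mathcal E,
\end{equation}
where $R_0=2$, $Q_0=1$, $R_j=16h_j\ell_j^2$ and $\sqrt{Q_j}=\sqrt{Q_{j-1}}+\sqrt{R_{j-1}}+2\sqrt{R_j}$. Both inequalities are invariant under rescaling the weights, and both hold for $j=0$. For $j\ge1$, the first follows from the Cauchy--Schwarz inequality along the two lanes present.

For the second, we begin by measuring deviations from $\varphi(o)$. Let $\mathcal E_v$ be the energy in the copy attached to $v$. By induction, the mass arising from that copy contributes at most $Q_{j-1}\mathcal E_v$. The mass $2$ that $v$ receives from its lane contributes at most $R_{j-1}\mathcal E_v$. Each terminal has mass $h_j$ and contributes at most $h_j\ell_j\le R_j$ times the energy in its present lane. Thus
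\[
\sum_v\pi(v)(\varphi(v)-\varphi(o))^2\le(Q_{j-1}+R_{j-1}+R_j)\,\mathcal E .
\]
Also, $\vol(U_j)(\varphi(a)-\varphi(o))^2\le R_j\mathcal E$. The triangle inequality now proves \eqref{eq.poinc}. Since $\sqrt{R_j}\le4\sqrt{3\cdot2^j\ell_j}+4\ell_j$, we have $\sum_j\sqrt{R_j}=O(\sqrt{\nu2^\nu})$. Hence $2(Q_\nu+R_\nu)\le C_0\nu2^\nu$ for an absolute constant $C_0\ge1$. We take the largest $\nu$ with $C_0\nu2^\nu\le\chi$, and set $\Delta=2^{\nu-1}$.

\emph{Mixing matrices.} Take $N$ independent copies of $U_\nu$, identify their terminals $a$, and call the other terminals $a_1,\dots,a_N$. Raise the mass of each $a_s$ to $V=\vol(U_\nu)$ and the mass of $a$ to $NV$. The total mass is at most $3NV$, and \eqref{eq.poinc} gives
\begin{equation}\label{eq.poinc2}
\sum_v\pi(v)(\varphi(v)-\varphi(a))^2\le(Q_\nu+R_\nu)\,\mathcal E\le\tfrac\chi2\,\mathcal E .
\end{equation}
Multiply all weights and masses by $\prod_{j<\nu}\vol(U_j)$, which makes them integers, and replace each vertex $v$ by a cluster of $\pi(v)$ nodes. By \eqref{eq.size}, $n\le N2^{O(\nu^2)}$. The clusters $A,A_1,\dots,A_N$ of $a,a_1,\dots,a_N$ are balanced.

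For $u\ne v$, let $c(u,v)$ be the weight present between $u$ and $v$, and put $c(u,u)=\pi(u)-\sum_{v\ne u}c(u,v)\ge0$. Let $\mathbf M$ have the entry $c(u,v)/(\pi(u)\pi(v))$ for each pair of nodes in clusters $u$ and $v$, and let $\W=(I+\mathbf M)/2$. The matrix $\mathbf M$ is symmetric and doubly stochastic, so $\W$ is a positive semidefinite mixing matrix. On vectors that sum to zero in every cluster, $\mathbf M$ vanishes. On vectors $\varphi$ that are constant in every cluster, $\varphi^T(I-\W)\varphi=\mathcal E/2$. Therefore \eqref{eq.poinc2} implies \eqref{eq.gap}.

\emph{One crossing.} Consider $2^\nu-1$ independent snapshots of $U_\nu$. Call a lane in a copy of $U_j$ (one of its $2h_j$ lanes) \emph{fast} if it is present at least $\ell_j$ times in some $2^{j-1}$ consecutive snapshots. For a given lane and window, this has probability at most
\[
\binom{2^{j-1}}{\ell_j}h_j^{-\ell_j}\le\Big(\frac{e\,2^{j-1}}{\ell_jh_j}\Big)^{\ell_j}\le2^{-\ell_j}.
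\]
By \eqref{eq.size}, there are at most $4^{\nu(\nu-j+1)}$ such lanes, and there are at most $2^\nu$ windows. The probability that some lane is fast is thus at most $\sum_{r\ge1}2^{\nu-2\nu r}\le2^{1-\nu}\le\frac1{16}$.

Suppose no lane is fast. We claim that a journey between the terminals of a copy of $U_j$, within that copy, spans at least $2^j$ snapshots. This is clear for $j=0$. For $j\ge1$, replace loops by waiting, so that the journey follows a simple path. This path passes through $o$. Each of its two halves either traverses a whole lane or crosses a copy of $U_{j-1}$. In both cases that half spans at least $2^{j-1}$ snapshots, which proves the claim. Hence $U_\nu$ can be crossed in fewer than $2\Delta$ snapshots with probability at most $\frac1{16}$.

\emph{Many crossings.} A journey between $A$ and $A_s$ projects to one between $a$ and $a_s$. After its loops are removed, it lies in the $s$th copy of $U_\nu$. In that copy, let $\sigma_0=0$, and let $\sigma_r$ be the earliest time at which the $r$th alternating crossing can be completed using snapshots after $\sigma_{r-1}$. These are stopping times. Given the past, $\sigma_r-\sigma_{r-1}<2\Delta$ has probability at most $\frac1{16}$. If $\sigma_m\le m\Delta$, at least $m/2$ of the increments are this short, which has probability at most $2^m16^{-m/2}=2^{-m}$. The $N$ copies are independent, and the lemma follows.
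\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.lower}]
It suffices to give one instance for each term and to select the one with the larger bound.

For the first term, take a fixed path on $n=3\lfloor\sqrt\chi/3\rfloor$ nodes with edge weights $\frac14$. Its spectral gap is $\sin^2(\pi/(2n))\ge n^{-2}\ge1/\chi$. Let $N=1$, and let $A$ and $A_1$ be the two outer thirds of the path. Each crossing takes at least $n/3$ communication steps, so Lemma~\ref{lem.chain} gives $\Omega(\sqrt{\chi\kappa}\log\frac1\epsilon)$.

For the second term, apply Lemmas~\ref{lem.chain} and~\ref{lem.net} with $N=\lceil2\Delta\log_2T\rceil\le\chi\log_2T$. Put $R=m\Delta$ and draw $\max\{T,R\}$ independent matrices. There are at most $T^R$ sets of $R$ slots. Each of them supports $m$ crossings of every type with probability at most $2^{-mN}\le T^{-2R}$. Hence there is a realization in which no set of at most $R$ slots does so. Fix it, and extend it by repeating its last matrix. By Lemma~\ref{lem.chain}, a run that is $\epsilon$-accurate within $T$ slots uses more than
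\[
R\ge\frac{\Delta\ln(1/\epsilon)}{6\ln(8N)}
\]
communication steps.
\end{proof}

The same lemmas explain why our methods consult the graph before using a slot. Call a method \emph{blind} if its decision to use slot $t$ depends only on $\W_1,\dots,\W_{t-1}$, the functions and its own coins. The coin of \texttt{RGTA} is a rule of this kind.

\begin{corollary}\label{cor.blind}
For $\chi\ge\chi_0$, $\kappa\ge2$ and $\epsilon\le8^{-3}$, there are $L$-smooth, $\mu$-strongly convex quadratics and a random sequence satisfying \eqref{eq.gap} on which every blind method, with probability at least $\frac12$, needs $\Omega(\chi\sqrt\kappa\log(1/\epsilon)/\log\chi)$ communication steps to be $\epsilon$-accurate.
\end{corollary}

\begin{proof}
Draw the matrices independently from Lemma~\ref{lem.net} with $N=1$. Each decision is made before the corresponding matrix is revealed, so the matrices in the used slots are again independent samples. With probability at least $1-2^{-m}$, the first $m\Delta$ of them support no journey with $m$ crossings. Lemma~\ref{lem.chain} completes the proof.
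\end{proof}

\section{Conclusions}\label{sec.conc}

On time-varying networks, elapsed time and the number of communication steps have different complexities. For smooth convex local functions with a strongly convex average, and given a short forecast, the first is of order $\chi\sqrt\kappa$ and the second of order $\sqrt{\chi\kappa}+\chi$, up to logarithmic factors. A single method attains both, together with a near-optimal number of computation steps.

Two gaps remain. For causal methods, and for nonconvex local functions, our upper bounds have the term $\chi^{3/4}\sqrt\kappa$, whereas our lower bound has $\sqrt{\chi\kappa}$. In addition, our methods rely on a leader and on global knowledge of the mixing matrices. We do not know whether a gossip method with only local knowledge can achieve similar savings.

\begin{thebibliography}{99}
\small
\bibitem{Katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18, 2018.
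\bibitem{AM} N. Alon and V. D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{J. Combin. Theory Ser. B}, 38, 1985.
\bibitem{BBG} A. S. Berahas, R. Bollapragada and S. Gupta. A flexible gradient tracking algorithmic framework for decentralized optimization. arXiv:2312.06814, 2023.
\bibitem{Dvinskikh} D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin and A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
\bibitem{EK} A. Erschler and A. Karlsson. Homomorphisms to $\R$ constructed from random walks. \emph{Ann. Inst. Fourier}, 60, 2010.
\bibitem{Frostig} R. Frostig, R. Ge, S. M. Kakade and A. Sidford. Un-regularizing: Approximate proximal point and faster stochastic algorithms for empirical risk minimization. \emph{ICML}, 2015.
\bibitem{Guo} L. Guo, X. Shi, W. Xu and J. Cao. Local adapt-then-combine algorithms for distributed nonsmooth optimization: Achieving provable communication acceleration. arXiv:2602.16148, 2026.
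\bibitem{Hendrikx} H. Hendrikx. A principled framework for the design and analysis of token algorithms. \emph{AISTATS}, 2023.
\bibitem{KGRG} D. Kovalev, E. Gasanov, P. Richt\'arik and A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. \emph{NeurIPS}, 2021. arXiv:2106.04469.
\bibitem{KSR} D. Kovalev, A. Salim and P. Richt\'arik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. \emph{NeurIPS}, 2020.
\bibitem{LanZhou} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Math. Program.}, 171, 2018.
\bibitem{LiLin} H. Li and Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. \emph{J. Mach. Learn. Res.}, 25(274), 2024.
\bibitem{Metelev} D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov and A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: Algorithms and lower bounds. arXiv:2307.12562, 2023.
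\bibitem{ProxSkip} K. Mishchenko, G. Malinovsky, S. Stich and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! \emph{ICML}, 2022.
\bibitem{Nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{YK} D. Yarmoshik and M. Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
\bibitem{SNVRG} D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. \emph{J. Mach. Learn. Res.}, 21, 2020.
\end{thebibliography}

\end{document}
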